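# Random Projections for Spectral Algorithms: Optimal Rates beyond the RKHS Norm and Sharp Projection Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projections reduce the cost of kernel spectral algorithms. Their optimal learning rates have been established only in Sobolev norms of order $\gamma\le1$, that is, up to the RKHS norm, and for index functions of special form. We prove optimal rates for $\gamma<2-\alpha_0$, where $\alpha_0$ is the embedding index, assuming only growth conditions on the index function. For benign kernels this range of norms cannot be enlarged in general. Above the RKHS norm, Gaussian sketches remain optimal, whereas the standard Nyström estimator can diverge faster than any power of the sample size. Discarding the small eigenvalues of the Nyström core matrix restores optimality. We also determine the smallest sufficient projection dimension, up to constants for sub-Gaussian sketches and up to a logarithm for Nyström sub-sampling. For plain Nyström with smoothness $s>2$ and a non-benign kernel, it is polynomially smaller than the known sufficient dimension.

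## 1 Introduction

Spectral algorithms estimate a regression function in a reproducing kernel Hilbert space (RKHS) by applying a filter to the empirical covariance operator. Kernel ridge regression (KRR), gradient methods and spectral cut-off all have this form. Since they work with an $n\times n$ matrix, they are expensive on large samples. Spectral algorithms with random projections (SARP) work instead in a subspace of dimension at most $m\ll n$, generated by a randomized sketch or by Nyström sub-sampling.

Yang et al. (2017) analyzed sketched KRR under fixed design. Rudi et al. (2015) and Myleiko et al. (2019) treated Nyström methods under random design, with the target in the RKHS. Lin and Cevher (2020) covered general projections, several norms and part of the mis-specified case. The closest work is Wang and Wang (2026), whose Theorems 2 and 3 give the optimal rate for smoothness $\alpha_0-1/\beta<s\le2\tau$ and norm index $\gamma\le1\wedge s$. Here $\beta$ is the capacity index and $\tau$ is the qualification. Their index function must be operator monotone, analytic, or a product of two such functions, and they leave lower bounds on $m$ open. Our contributions are as follows.

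**Norms beyond the RKHS norm.** Theorems 3 and 4 extend the optimal rates to $\gamma<2-\alpha_0$. The additional requirement is an inverse inequality on the projected space. We verify it for Gaussian sketches, and for general sketches and plain Nyström after a spectral truncation. Theorem 2 shows that the result is false for plain Nyström without truncation.

**General conditions.** We need neither operator monotonicity nor analyticity, and we allow $s\le2\tau+\gamma$. For unprojected algorithms, targets in the RKHS and $\gamma\le1$, Gupta and Sivananthan (2025) removed the structural conditions, and this qualification range appears in Blanchard and Mücke (2018).

**Sharp projection dimensions.** Theorem 1 bounds the projection error from below for every data-independent sketch and every choice of Nyström centers. Corollary 1 gives matching upper bounds, including an improved exponent for plain Nyström.

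**Notations.** We write $x\lesssim y$ if $x\le cy$ with $c$ independent of $n$, $m$, the scales $\lambda,a$, the confidence level $\delta$ and the projection. In a hypothesis on $n$ or $m$, the symbol $\gtrsim$ calls for a sufficiently large constant. Throughout, $\delta\in(0,1/2]$ and $\ell_\delta=\log(2/\delta)$. For an operator $X$ we put $X_t=X+tI$, and $P^\perp=I-P$. A norm without subscript is the RKHS, Euclidean or operator norm.

## 2 Preliminaries

We observe i.i.d. pairs $(x_i,y_i)_{i=1}^n$ from the model $y=f_\rho(x)+\varepsilon$, where $x\sim\rho_{\mathcal X}$ and $\mathbb E(\varepsilon\mid x)=0$. The norm of $L^2=L^2(\rho_{\mathcal X})$ is $\|\cdot\|_\rho$.

### 2.1 RKHS and Operators

Let $\mathcal H$ be the separable RKHS of a measurable kernel with $K(x,x)\le\kappa^2$, where $\kappa\ge1$. Assume that the inclusion $S:\mathcal H\to L^2$ is injective. The operators $L=SS^*$ and $C=S^*S$ have the same positive eigenvalues $\mu_1\ge\mu_2\ge\cdots$. The eigenfunctions $e_i$ are orthonormal in $L^2$, and $\{\mu_i^{1/2}e_i\}$ is an orthonormal basis of $\mathcal H$. Set
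$$S_nh=n^{-1/2}(h(x_i))_{i\le n},\quad \mathbf y=n^{-1/2}(y_i)_{i\le n},\quad \hat C=S_n^*S_n,\quad \mathbf K=S_nS_n^*.$$

### 2.2 Interpolation Space of RKHS

The space $[\mathcal H]^\gamma$ consists of those $f$ in the closed span of the $e_i$ for which
$$\|f\|_\gamma^2=\sum_i\mu_i^{-\gamma}\langle f,e_i\rangle_\rho^2<\infty.$$
The orders $0$ and $1$ give the $L^2$ and RKHS norms. For $h\in\mathcal H$ we have $\|h\|_\gamma=\|C^{(1-\gamma)/2}h\|$, which may be infinite when $\gamma>1$.

### 2.3 General Source Condition

An index function is a continuous non-decreasing function $\phi$ on $[0,\kappa^2]$ that vanishes only at $0$. We normalize $\phi(1)=1$ and define
$$\Omega_{\phi,R}=\{\phi(L)g:\|g\|_\rho\le R\},\qquad \phi^*(a)=a\sup_{a\le t\le\kappa^2}\frac{\phi(t)}{t}.$$
In the Hölder case $\phi(t)=t^{s/2}$, we have $\phi^*(a)\asymp a^{(s\wedge2)/2}$.

## 3 Spectral Algorithms and Random Projections

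A family $(g_\lambda)_{0<\lambda\le1}$ is a filter of qualification $\tau\ge1$ if, with $r_\lambda(t)=1-tg_\lambda(t)$,
$$|g_\lambda(t)|\lesssim\frac1{t+\lambda},\qquad |r_\lambda(t)|\lesssim\Big(\frac{\lambda}{t+\lambda}\Big)^\tau,\qquad 0\le t\le\kappa^2.\tag{1}$$
For an orthogonal projection $P$ on $\mathcal H$, the SARP estimator is
$$f^{rp}_{n,\lambda}=Pg_\lambda(P\hat CP)PS_n^*\mathbf y.$$
A matrix $\mathbf G\in\mathbb R^{m\times n}$ determines the space $V_{\mathbf G}=\operatorname{Ran}(S_n^*\mathbf G^\top)$. We call the projection onto $V_{\mathbf G}$ the *standard projection*.

### 3.1 Randomized Sketches

A randomized sketch is a matrix $\mathbf G$, independent of the sample, such that for every unit vector $z$ and every $t\in(0,1)$,
$$\mathbb P\big(|\|\mathbf Gz\|^2-1|\ge t\big)\le2\exp\big(-cmt^2/(\log n)^b\big).\tag{2}$$
Sub-Gaussian sketches satisfy (2) with $b=0$. The Gaussian sketch has independent $N(0,1/m)$ entries. Randomized orthogonal systems are also covered; see Lin and Cevher (2020).

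### 3.2 Nyström Sub-sampling

**Plain Nyström** draws $m\le n$ indices uniformly without replacement. We put $\pi_i=1/n$ in this case.

**Approximate leverage score (ALS) Nyström** at scale $a$ draws $m$ indices independently. The probabilities $\pi_i$ are proportional to constant-factor approximations of $(\mathbf K\mathbf K_a^{-1})_{ii}$.

In both schemes, a drawn index $i$ contributes a row to $\mathbf G$ whose only nonzero entry is $(m\pi_i)^{-1/2}$, in position $i$. The drawn inputs are called centers.

### 3.3 Truncated Projections

Let $\tilde C=S_n^*\mathbf G^\top\mathbf GS_n$. The *truncated projection* at scale $a$ is the spectral projection of $\tilde C$ on $[a,\infty)$. Its range lies in $V_{\mathbf G}$, and it is computed in $O(m^3)$ operations by diagonalizing the core matrix $\mathbf G\mathbf K\mathbf G^\top$. Truncating this matrix is a familiar device in low-rank approximation (Kumar et al., 2012).

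## 4 Main Results

Fix the norm index $\gamma\ge0$.

**Assumption 1 (Noise condition).** $\mathbb E(|\varepsilon|^p\mid x)\le\frac12p!\,\sigma^2M^{p-2}$ for all integers $p\ge2$.

**Assumption 2 (Capacity condition).** For some $\beta>1$, $\mathcal N(t):=\operatorname{Tr}(CC_t^{-1})\le Q^2t^{-1/\beta}$ for all $t>0$.

**Assumption 3 (Embedding condition).** For some $\alpha\in(1/\beta,1]$, $\|f\|_\infty\le A\|f\|_\alpha$ on $[\mathcal H]^\alpha$.

The infimum of such $\alpha$ is the embedding index $\alpha_0$. The kernel is called benign if $\alpha_0=1/\beta$.

**Assumption 4 (General source condition).** $f_\rho\in\Omega_{\phi,R}$, where $\phi(t)t^{-s/2}$ is non-decreasing for some $s>0$ with $s\ge\gamma$. Moreover, with $q=\tau+\gamma/2$,
$$\phi(t)\le c_\phi(t/t')^q\phi(t'),\qquad 0<t'\le t\le\kappa^2.$$

Wang and Wang (2026) impose the last inequality with the smaller exponent $\tau$, in addition to their structural conditions on $\phi$.

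### 4.1 Lower Bounds for Sobolev Norm Learning

Define $\lambda_n$ and $\mathcal R_n$ by
$$\phi(\lambda_n)^2\lambda_n^{1/\beta}=1/n,\qquad \mathcal R_n=\lambda_n^{-\gamma/2}\phi(\lambda_n).$$
In the Hölder case, $\lambda_n=n^{-\beta/(s\beta+1)}$ and $\mathcal R_n^2=n^{-(s-\gamma)\beta/(s\beta+1)}$. When $\mu_i\asymp i^{-\beta}$, no estimator beats the rate $\mathcal R_n$. For $\gamma\le1$ this is Theorem 1 of Wang and Wang (2026). The usual argument works for every $\gamma$, as we record in Appendix D.

The next theorem concerns the projected space itself, so it applies to every estimator with values in that space. Write $d_\gamma(f,V)=\inf_{v\in V}\|f-v\|_\gamma$ and
$$s_\alpha=(s\wedge2)+\Big(1-\frac1{\alpha\beta}\Big)\min\{(s-2)_+,\alpha\}.$$

**Theorem 1.** *Let $\beta>1$ and $0\le\gamma<2$. Below, $c_\delta>0$ does not depend on $m$ or $n$.*

*(1) There are a benign kernel and a marginal distribution with $\mu_i\asymp i^{-\beta}$ and the following property. For every $\phi$ as in Assumption 4 and every $m$, some $f\in\Omega_{\phi,R}$ satisfies*
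$$d_\gamma(f,V)\ge c_\delta\,m^{\beta\gamma/2}\phi^*(m^{-\beta})$$
*whenever $V$ is spanned by $m$ kernel sections $K_x$. If $\mathbf G$ is any random $m\times n$ matrix independent of the sample, the same bound holds for $V=V_{\mathbf G}$ with probability at least $1-\delta$. Furthermore, no nonzero finite combination of kernel sections belongs to $[\mathcal H]^{2-1/\beta}$.*

*(2) For each $\alpha\in(1/\beta,1]$ there are a kernel and a marginal distribution satisfying Assumption 3 and $\mu_i\asymp i^{-\beta}$, with the following property. For all $s>\gamma$ and $m\le n$, there is $f$ with $\|f\|_s\le R$ such that plain Nyström satisfies*
$$d_\gamma(f,V_{\mathbf G})^2\ge c_\delta\,m^{-(s_\alpha-\gamma)/\alpha}$$
*with probability at least $1-\delta$.*

Part (1) shows that the projection error stops improving at $s=2$. Wenzel (2026) proved a related saturation result for Sobolev kernels and quasi-uniform centers.

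Above the RKHS norm there is a second obstruction.

**Theorem 2.** *For each $\beta>1$ and $\alpha\in(1/\beta,1]$ there are a kernel and a marginal distribution satisfying Assumption 3 and $\mu_i\asymp i^{-\beta}$ for which the following holds. Let $f_\rho=0$, let the noise be standard Gaussian, and fix $\gamma>1$ and $c>0$. If $n^c\le m\le n/2$, then KRR with the standard plain Nyström projection satisfies*
$$\inf_{0<\lambda\le1}\|f^{rp}_{n,\lambda}-f_\rho\|_\gamma^2\ge\exp\big((\gamma-1)m^{1/(\alpha\beta)}\big)$$
*with probability tending to one as $n\to\infty$.*

### 4.2 Learning Rates for General Random Projections

Earlier analyses measure a projection by $\|C^{1/2}P^\perp\|$ alone. By Theorem 2, this cannot suffice for $\gamma>1$. For $z=\sum_iz_i\mu_i^{1/2}e_i\in\mathcal H$ and $t>0$, define
$$|z|_t^2=\sum_i\Big(\frac{\mu_i}{\mu_i+t}\Big)^{\alpha}\frac{z_i^2}{\mu_i}.$$
Then $\|C_t^{-1/2}z\|\le|z|_t\le\|L^{-1}z\|_\rho$.

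**Definition 1.** Fix a constant $B\ge1$. A projection $P$ is *admissible at scale $a$* if
$$\|C^{1/2}P^\perp\|^2\le Ba\tag{3}$$
and, when $\gamma>1$, also
$$|v|_a\le B\|C_a^{-1/2}v\|\qquad\text{for all }v\in\operatorname{Ran}P.\tag{4}$$

Condition (4) limits the weight that elements of $\operatorname{Ran}P$ put on eigenvalues far below $a$. It plays the role of the Bernstein inequalities in scattered data approximation (Narcowich et al., 2006).

To define the projection error, let $k=\lfloor q\rfloor$ and
$$u_j=\sum_{\mu_i\ge\lambda}(\lambda/\mu_i)^j\langle f_\rho,e_i\rangle_\rho\,e_i,\qquad \Delta=a\max_{0\le j\le k}\ \inf_{v\in\operatorname{Ran}P}|u_j-v|_a.$$
For $a\le\lambda$, taking $v=0$ shows that
$$\Delta\le R\phi^*(a).\tag{5}$$

**Theorem 3.** *Suppose that Assumptions 1–4 hold and $0\le\gamma\le2-\alpha$. Let $0<a\le\lambda\le1$ and*
$$n\gtrsim a^{-\alpha}\log\frac2{a\delta},\qquad n\ge\lambda^{-\alpha}\delta^{-(\alpha-s)_+/(\alpha+s)}.\tag{6}$$
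*With probability at least $1-\delta$, simultaneously for all $P$ admissible at scale $a$,*
$$\|f^{rp}_{n,\lambda}-f_\rho\|_\gamma\lesssim\lambda^{-\gamma/2}\Big[\phi(\lambda)+\frac1{\sqrt{n\lambda^{1/\beta}}}+\frac{\phi^*(\lambda)}{\sqrt{n\lambda^{\alpha}}}\Big]\ell_\delta+a^{-\gamma/2}\Delta.$$

Balancing these terms gives the learning rate.

**Theorem 4.** *Suppose that Assumptions 1–4 hold, $0\le\gamma\le2-\alpha$ and $s>\alpha-1/\beta$. Put $c_1=1-\alpha\beta/(s\beta+1)$ and $a_0=(c_2\log n/n)^{1/\alpha}$, with $c_2$ a sufficiently large constant. Let $n$ be large, $\delta\ge n^{-c_1}$, $a\in[a_0,1]$ and $\lambda=\lambda_n\vee a$. With probability at least $1-\delta$, every $P$ admissible at scale $a$ satisfies*
$$\|f^{rp}_{n,\lambda}-f_\rho\|_\gamma\lesssim\lambda^{-\gamma/2}\phi(\lambda)\ell_\delta+a^{-\gamma/2}\Delta\lesssim\big(\mathcal R_n+a^{-\gamma/2}\phi^*(a)\big)\ell_\delta.$$
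*Moreover, $a_0^{-\gamma/2}\phi^*(a_0)\lesssim\mathcal R_n$.*

Taking $\alpha$ close to $\alpha_0$ covers all $s>\alpha_0-1/\beta$ and $\gamma<2-\alpha_0$ permitted by Assumption 4. For $\gamma\le1$, admissibility passes to larger scales, so the last assertion shows that the restriction $a\ge a_0$ costs nothing. At $a=m^{-\beta}$, the projection term equals the lower bound in Theorem 1(1) for every index function.

**Remark 1.** For benign kernels the range of norms is $\gamma<2-1/\beta$. By Theorem 1(1), the endpoint cannot be included for any estimator built from kernel sections. For example, for $K(x,x')=\min\{x,x'\}$ with uniform inputs on $[0,1]$, the range grows from $\gamma\le1$ to $\gamma<3/2$.

**Remark 2.** Wang and Wang (2026) conjecture saturation in Sobolev norms for $s>2\tau$. Theorem 4 shows that it does not begin before $s=2\tau+\gamma$.

### 4.3 Learning Rates for Specific Random Projections

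We now take $\phi(t)=t^{s/2}$ and use the following quantities.

| Scheme | $\bar s$ | $m(a)$ | $m_*$ |
|---|---|---|---|
| Randomized sketch | $s\wedge2$ | $(a^{-1/\beta}+\log n)(\log n)^b$ | $n^{\frac{s-\gamma}{(\bar s-\gamma)(s\beta+1)}}$ |
| ALS Nyström | $s\wedge2$ | $a^{-1/\beta}\log n$ | $n^{\frac{s-\gamma}{(\bar s-\gamma)(s\beta+1)}}$ |
| Plain Nyström | $s_\alpha$ | $a^{-\alpha}\log n$ | $n^{\frac{\alpha\beta(s-\gamma)}{(\bar s-\gamma)(s\beta+1)}}$ |

**Corollary 1.** *In the setting of Theorem 4, let $\phi(t)=t^{s/2}$ with $\gamma<s\le2\tau+\gamma$. Put $a_n=\lambda_n^{(s-\gamma)/(\bar s-\gamma)}$, and take $a\in[a_n,1]$ and $m\gtrsim m(a)$. Consider any of the following cases.*

1. *$\gamma\le1$, and $P$ is the standard or truncated projection of any of the three schemes.*
2. *$1<\gamma\le2-\alpha$, and $P$ is the truncated projection of a randomized sketch or of plain Nyström.*
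3. *$1<\gamma\le2-\alpha$, $\mu_i\asymp i^{-\beta}$, and $P$ is the standard projection of a Gaussian sketch with $m\asymp a^{-1/\beta}$.*

*Then, with probability at least $1-\delta$,*
$$\|f^{rp}_{n,\lambda}-f_\rho\|_\gamma^2\lesssim\Big(n^{-\frac{(s-\gamma)\beta}{s\beta+1}}+a^{\bar s-\gamma}\Big)\ell_\delta^2.$$
*In particular, $a=a_n$ gives the minimax rate, with $m\asymp m_*(\log n)^b$ for sketches and $m\asymp m_*\log n$ for Nyström sub-sampling.*

*Conversely, consider the corresponding kernel in Theorem 1. If an estimator with values in $V_{\mathbf G}$ attains the minimax rate with probability at least $1/2$ for every target with $\|f_\rho\|_s\le R$, then $m\ge cm_*$ for some constant $c>0$.*

**Remark 3.** For sketches and ALS Nyström with $\gamma\le1$ and $s\le2\tau$, the exponent of $m_*$ is the one found sufficient by Lin and Cevher (2020) and Wang and Wang (2026). Corollary 1 shows that it is necessary.

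For plain Nyström with $s>2$, Wang and Wang (2026) have $2$ in place of $s_\alpha$. Our exponent is smaller because the projection error keeps improving until $s=2+\alpha$. For $\alpha=3/4$, $\beta=4$, $s=3$ and $\gamma=1$, the number of centers falls from $n^{6/13}$ to $n^{4/13}$, up to logarithms.

## 5 Conclusion

SARP attains the minimax rate in Sobolev norms of order below $2-\alpha_0$, under growth conditions alone on the index function. Above the RKHS norm our analysis requires an inverse inequality, which spectral truncation provides and standard Nyström can violate. The required projection dimensions match our lower bounds up to logarithmic factors. We have not treated ALS Nyström for $\gamma>1$, or the range $2-\alpha_0\le\gamma<2-1/\beta$ for non-benign kernels. We also leave open whether the logarithm in the Nyström dimensions can be removed.

## Appendix A. Auxiliary Results

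We use three standard inequalities.

**(T1)** (Heinz, 1951.) For bounded operators with $X,Z$ positive, and $p\in[0,1]$, we have $\|X^pYZ^p\|\le\|XYZ\|^p\|Y\|^{1-p}$.

**(T2)** (Caponnetto and De Vito, 2007, Proposition 2.) Let $z_1,\dots,z_N$ be i.i.d. in a separable Hilbert space, with $\mathbb E\|z-\mathbb Ez\|^p\le\frac12p!\,v^2D^{p-2}$ for all $p\ge2$. Then
$$\Big\|\frac1N\sum_iz_i-\mathbb Ez\Big\|\le2\Big(\frac DN+\frac v{\sqrt N}\Big)\ell_\delta$$
with probability at least $1-\delta$. The moment condition holds if $\|z\|\le D/2$ and $\mathbb E\|z\|^2\le v^2$.

**(T3)** (Operator Bernstein inequality; Tropp, 2015, Theorem 7.7.1; Minsker, 2017.) Suppose instead that $\|z\|^2\le D$ with $D\ge1$, and $\|\mathbb Ez\otimes z\|\le2$. If $N\gtrsim D\log(2D/\delta)$, then $\|N^{-1}\sum_iz_i\otimes z_i-\mathbb Ez\otimes z\|\le1/4$ with probability at least $1-\delta$.

Each proof intersects a bounded number of events. Dividing $\delta$ among them changes only constants.

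Assumption 3 gives $\sum_i\mu_i^\alpha e_i(x)^2\le A^2$ almost everywhere, and is equivalent to this bound (Fischer and Steinwart, 2020, Theorem 9). Assumption 2 gives $\mu_i\lesssim i^{-\beta}$, because $\mathcal N(\mu_i)\ge i/2$. Since $\alpha\beta>1$, for $t\in(0,1]$ we obtain
$$|K_x|_t^2=\sum_i\Big(\frac{\mu_i}{\mu_i+t}\Big)^\alpha e_i(x)^2\le A^2t^{-\alpha},\qquad \mathbb E|K_x|_t^2\lesssim t^{-1/\beta}.\tag{7}$$

Let $W=C^{(\alpha-1)/2}C_a^{-\alpha/2}$ on its natural domain, so that $|z|_a=\|Wz\|$. Put
$$\Sigma=(CC_a^{-1})^\alpha,\qquad J=(CC_a^{-1})^{(1-\alpha)/2},\qquad Z=WS_n^*.$$
The operators $\Sigma$ and $J$ are contractions. Also $\mathbb E(WK_x\otimes WK_x)=\Sigma$, $JW=C_a^{-1/2}$ and $J\Sigma J=CC_a^{-1}$. By (6), (7) and (T3), with probability at least $1-\delta$,
$$\|ZZ^*-\Sigma\|\le1/4.\tag{8}$$
Multiplying by $J$ on both sides shows that, on this event,
$$\tfrac12C_t\preceq\hat C_t\preceq\tfrac32C_t\qquad\text{for all }t\ge a.\tag{9}$$

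From now on, $T=P\hat CP$ and $\omega=(1-\gamma)/2\in(-1/2,1/2]$. Note that $T$ commutes with $P$.

**Lemma 1.** *Assume (9). Let $P$ be admissible at scale $a\le\lambda$, and let $\gamma\le2-\alpha$. Then:*

*(a) $\|C_t^\theta PT_t^{-\theta}\|\lesssim1$ for $t\ge a$ and $|\theta|\le1/2$.*

*(b) $\|v\|_\gamma\lesssim\|T_a^\omega v\|$ for $v\in\operatorname{Ran}P$.*

*(c) $\|P^\perp z\|_\gamma\lesssim a^{1-\gamma/2}|z|_a$ and $\|S_nP^\perp z\|\lesssim a|z|_a$.*

*(d) The operator $\Gamma=T_a^\omega T_\lambda^{-\omega-1/2}P$ satisfies $\|\Gamma S_n^*\|\le1$ and $\|\Gamma z\|\le\sqrt2\,|z|_\lambda$.*

*Proof.* (a) By (9), $PC_tP\preceq2T_t$. This proves the case $\theta=1/2$ and, on taking adjoints, gives
$$PT_t^{-1}P\preceq2C_t^{-1}.\tag{10}$$
By (3), $\|C_t^{1/2}P^\perp\|\lesssim t^{1/2}$. Writing $P=I-P^\perp$, we get
$$\|C_t^{-1/2}PC_t^{1/2}\|=\|C_t^{1/2}PC_t^{-1/2}\|\lesssim1.\tag{11}$$
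Since $PT_tP\preceq\frac32PC_tP$, the case $\theta=-1/2$ follows. Inequality (T1) gives the remaining values of $\theta$.

(b) If $\gamma\le1$, then $\|h\|_\gamma\le\|C_a^\omega h\|$ for all $h\in\mathcal H$. If $\gamma>1$, we treat $\mu_i\ge a$ and $\mu_i<a$ separately and use $2-\gamma\ge\alpha$ to obtain
$$\|h\|_\gamma^2\le2\|C_a^\omega h\|^2+2a^{2-\gamma}|h|_a^2.\tag{12}$$
For $v\in\operatorname{Ran}P$, condition (4) gives $a^{1-\gamma/2}|v|_a\le B\|C_a^\omega v\|$. Thus $\|v\|_\gamma\lesssim\|C_a^\omega v\|$ in both cases, and (a) applies.

(c) We have
$$\|P^\perp z\|\le\|P^\perp C_a^{1/2}\|\,\|C_a^{-1/2}z\|\lesssim a^{1/2}|z|_a.$$
By (9), $\|S_nP^\perp\|\lesssim a^{1/2}$, which gives the second claim. Next, $\|C_a^\omega P^\perp\|\lesssim a^\omega$. This follows from (T1) if $\omega\ge0$ and is immediate otherwise. It proves the first claim for $\gamma\le1$. For $\gamma>1$, use (12) together with
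$$|P^\perp z|_a\le|z|_a+B\|C_a^{-1/2}Pz\|\lesssim|z|_a,$$
which follows from (4) and (11).

(d) First, $\|\Gamma S_n^*\|=\|T_a^\omega T_\lambda^{-\omega-1/2}T^{1/2}\|\le1$. If $\gamma\le1$, then $\Gamma^2\preceq PT_\lambda^{-1}P$, and (10) proves the second claim.

If $1<\gamma<2$, let $U$ have the $\mathrm{Beta}(\gamma-1,2-\gamma)$ distribution. Euler's beta integral gives
$$(t+a)^{1-\gamma}(t+\lambda)^{\gamma-2}=\mathbb E\big(t+Ua+(1-U)\lambda\big)^{-1},\qquad t\ge0.$$
Averaging (10) over the scale $Ua+(1-U)\lambda$ therefore yields $\Gamma^2\preceq2C_a^{1-\gamma}C_\lambda^{\gamma-2}$. Finally,
$$(\mu+a)^{1-\gamma}(\mu+\lambda)^{\gamma-2}\le\frac1\mu\Big(\frac{\mu}{\mu+\lambda}\Big)^{2-\gamma}\le\frac1\mu\Big(\frac\mu{\mu+\lambda}\Big)^\alpha.\qquad\square$$

## Appendix B. Proofs of Theorems 3 and 4

Write $u=u_0$ and $w=f_\rho-u$. Assumption 4 gives
$$\|w\|_\rho\le R\phi(\lambda),\qquad\|w\|_\gamma\le R\lambda^{-\gamma/2}\phi(\lambda),\qquad\|L^{-q}u\|_\rho\lesssim\lambda^{-q}\phi(\lambda).\tag{13}$$
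Define
$$\xi(f)=\frac1n\sum_if(x_i)K_{x_i}-S^*f,\qquad\zeta=\frac1n\sum_i(w(x_i)+\varepsilon_i)K_{x_i}.$$
Let $\mathcal B$ denote the expression in square brackets in Theorem 3.

**Lemma 2.** *Under the conditions of Theorem 3, with probability at least $1-\delta$,*
$$|\zeta|_\lambda+\sum_{j=1}^k|\xi(u_j)|_\lambda\lesssim\mathcal B\ell_\delta.$$

*Proof.* Put $\epsilon=\lambda^{-\alpha}/n\le1$. By (7) and (T2), for each fixed bounded $f$, with probability at least $1-\delta$,
$$|\xi(f)|_\lambda\lesssim\big(\sqrt\epsilon\,\|f\|_\rho+\epsilon\lambda^{\alpha/2}\|f\|_\infty\big)\ell_\delta.\tag{14}$$
For $j\ge1$ we have $\|u_j\|_\rho\le R\phi^*(\lambda)$ and $\lambda^{\alpha/2}\|u_j\|_\infty\le A\|u_j\|_\rho$. Hence $|\xi(u_j)|_\lambda\lesssim\sqrt\epsilon\,\phi^*(\lambda)\ell_\delta$.

By Assumption 1, (7) and (T2), the noise part of $\zeta$ is at most a constant times
$$\big((n\lambda^{1/\beta})^{-1/2}+\sqrt{\epsilon/n}\big)\ell_\delta\lesssim\mathcal B\ell_\delta.$$
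Also $|S^*w|_\lambda\le\|w\|_\rho\le R\phi(\lambda)$. It remains to bound $\xi(w)$.

If $s\ge\alpha$, then $\lambda^{\alpha/2}\|w\|_\infty\le AR\phi(\lambda)$, and (14) suffices.

If $s<\alpha$, write $w=w'+w''$, where $w''$ carries the eigenvalues below $\lambda\epsilon^{2/(\alpha-s)}$. Since $\phi(t)\le(t/\lambda)^{s/2}\phi(\lambda)$ for $t\le\lambda$,
$$\lambda^{\alpha/2}\|w'\|_\infty\le AR\phi(\lambda)/\epsilon,\qquad\|w''\|_\rho\le R\phi(\lambda)\epsilon^{s/(\alpha-s)}.$$
Inequality (14) handles $w'$. For $w''$, (7) and (6) give
$$\mathbb E|\xi(w'')|_\lambda^2\le A^2\epsilon\|w''\|_\rho^2\lesssim\phi(\lambda)^2\epsilon^{(\alpha+s)/(\alpha-s)}\le\delta\phi(\lambda)^2.$$
Markov's inequality completes the proof. $\square$

**Proof of Theorem 3.** We work on the events of (8) and Lemma 2, neither of which depends on $P$. Since $S_n^*\mathbf y=\hat Cu+\zeta$,
$$f^{rp}_{n,\lambda}-Pu=g_\lambda(T)P(\zeta+\hat CP^\perp u)-r_\lambda(T)Pu.\tag{15}$$

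We expand $Pu$ in integer powers of $T$, so that $\phi$ is never applied to a random operator. Gupta and Sivananthan (2025) use a related telescoping of resolvent powers for $P=I$. From $Cu_j=\lambda u_{j-1}$ and $\xi(u_j)=(\hat C-C)u_j$, we get
$$\lambda Pu_{j-1}=TPu_j+P\big(\hat CP^\perp u_j-\xi(u_j)\big).$$
Iterating this identity gives
$$Pu=\lambda^{-k}T^kPu_k+\sum_{j=1}^k\lambda^{-j}T^{j-1}P\big(\hat CP^\perp u_j-\xi(u_j)\big).\tag{16}$$

Substitute (16) into (15). Apart from the term containing $T^kPu_k$, every term has the form $\psi(T)P(z+\hat CP^\perp u_j)$, in one of two ways:

- $j=0$, $\psi=g_\lambda$ and $z=\zeta$;
- $1\le j\le k$, $\psi(t)=-\lambda^{-j}t^{j-1}r_\lambda(t)$ and $z=-\xi(u_j)$.

Since $j\le\tau+\gamma/2$, (1) gives $|\psi(t)|\lesssim\lambda^{-\gamma/2}(t+\lambda)^{-\omega-1/2}$ in both cases. By Lemma 1(d),
$$\|T_a^\omega\psi(T)P(z+\hat CP^\perp u_j)\|\lesssim\lambda^{-\gamma/2}\big(|z|_\lambda+\|S_nP^\perp u_j\|\big)\lesssim\lambda^{-\gamma/2}(\mathcal B\ell_\delta+\Delta).$$
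The last step uses Lemma 2, and Lemma 1(c) applied to $u_j-v$ with $v\in\operatorname{Ran}P$.

For the remaining term, let $\theta=q-k-1/2\in[-1/2,1/2)$, so that $\omega+k+\theta=\tau$. Since $k\ge1$, we have $(t+a)^\omega t^k\le(t+\lambda)^{\omega+k}$. Therefore
$$\begin{aligned}\lambda^{-k}\|T_a^\omega r_\lambda(T)T^kPu_k\|&\le\|T_\lambda^\tau r_\lambda(T)\|\,\|T_\lambda^{-\theta}PC_\lambda^\theta\|\,\|C_\lambda^{-\theta}C^{-k}u\|\\&\lesssim\lambda^\tau\|L^{-q}u\|_\rho\lesssim\lambda^{-\gamma/2}\phi(\lambda).\end{aligned}$$
Here we used (1), Lemma 1(a), (13), and the fact that $u$ involves only eigenvalues at least $\lambda$.

Lemma 1(b) now gives $\|f^{rp}_{n,\lambda}-Pu\|_\gamma\lesssim\lambda^{-\gamma/2}(\mathcal B\ell_\delta+\Delta)$. Lemma 1(c) gives $\|P^\perp u\|_\gamma\lesssim a^{-\gamma/2}\Delta$, and (13) bounds $\|w\|_\gamma$. Adding the three bounds and using $a\le\lambda$ proves the theorem. $\square$

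**Proof of Theorem 4.** As $\phi(t)\le t^{s/2}$ on $[0,1]$, we have $\lambda_n\ge n^{-\beta/(s\beta+1)}$. Hence $\lambda^{-\alpha}/n\le n^{-c_1}\le\delta$. Together with $a\ge a_0$, this gives (6).

Next, $\phi^*(\lambda)\lesssim\lambda^{(s\wedge2)/2}$, and $c_3:=(s\wedge2)-\alpha+1/\beta$ is positive. For $\lambda\ge\lambda_n$ it follows that
$$\frac1{\sqrt{n\lambda^{1/\beta}}}\le\phi(\lambda),\qquad\frac{\phi^*(\lambda)}{\sqrt{n\lambda^\alpha}}\lesssim\lambda^{c_3/2}\phi(\lambda).\tag{17}$$
Theorem 3, (5) and $\phi\le\phi^*$ give the two error bounds.

For the last assertion, note that $a_0\le\lambda_n$ for large $n$, and split the supremum defining $\phi^*(a_0)$ at $\lambda_n$. Using $2-\gamma\ge\alpha$ and (17),
$$a_0^{-\gamma/2}\phi^*(a_0)\le\mathcal R_n+\lambda_n^{-\gamma/2}\phi^*(\lambda_n)(a_0/\lambda_n)^{\alpha/2}\lesssim\mathcal R_n\Big(1+\sqrt{\lambda_n^{c_3}\log n}\Big).$$
The last factor is bounded, because $\phi(t)\gtrsim t^q$ forces $\lambda_n$ to decay polynomially in $n$. $\square$

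## Appendix C. Proof of Corollary 1

We have $a_n^{-\alpha}\le n^{1-c}$ for some $c>0$. For $s\le2$ this follows from $s>\alpha-1/\beta$. For $s>2$ it follows from $\bar s-\gamma\ge\alpha$ and $(s-\gamma)\beta<s\beta+1$. Thus $a\ge a_0$ for large $n$.

Besides (8), we may assume that
$$\|Z\|_{\rm HS}^2=\frac1n\sum_i|K_{x_i}|_a^2\le2\mathbb E|K_x|_a^2+\frac{A^2a^{-\alpha}\ell_\delta}n\lesssim a^{-1/\beta},\tag{18}$$
by (7) and the scalar Chernoff bound.

**Step 1: operator similarity.** Let $Y=Z\mathbf G^\top$. We claim that, for sketches and plain Nyström, with probability at least $1-\delta$,
$$\|YY^*-\Sigma\|\le1/2.\tag{19}$$
For plain Nyström the centers are i.i.d. from $\rho_{\mathcal X}$, so (T3) applies directly.

For sketches, (19) is a stable-rank matrix product bound of the kind proved by Cohen et al. (2016). We give the argument under (2). Condition on the inputs and let $d=1\vee\lceil\|Z\|_{\rm HS}^2\rceil$. Order the singular values $\sigma_i$ of $Z$ decreasingly. Group its right singular vectors into consecutive blocks of size $d$, the last possibly smaller, spanning spaces $E_1,E_2,\dots$.

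The unit sphere of each $E_l+E_{l'}$ has a $1/4$-net of size at most $9^{2d}$. Apply (2) with $t=1/20$ and a union bound over at most $n^2$ such nets. Since $m\gtrsim m(a)$, with probability at least $1-\delta$ every compression of $\mathbf G^\top\mathbf G-I$ to a space $E_l+E_{l'}$ has norm at most $1/10$.

For a unit vector $h\in\mathcal H$, let $z_l$ be the component of $Z^*h$ in $E_l$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_l\|z_l\|\Big)^2\le\sum_l\sigma_{(l-1)d+1}^2\le\|Z\|^2+\|Z\|_{\rm HS}^2/d\le9/4.$$
Hence $\|YY^*-ZZ^*\|\le9/40$, which proves (19).

Multiplying (19) by $J$ on both sides gives
$$\tfrac12C_a\preceq\tilde C_a\preceq\tfrac32C_a.\tag{20}$$

For ALS Nyström we prove (20) directly. Since $n(\mathbf K\mathbf K_a^{-1})_{ii}=\|\hat C_a^{-1/2}K_{x_i}\|^2$, (9) and (18) show that the sampled vectors $C_a^{-1/2}K_{x_i}/\sqrt{n\pi_i}$ have squared norm $\lesssim a^{-1/\beta}$. Their conditional second moment is $C_a^{-1/2}\hat CC_a^{-1/2}$. Now (T3) and (8) give (20).

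**Step 2: admissibility.** For both the standard and the truncated projection, $\|\tilde C^{1/2}P^\perp\|^2\le a$. Thus (20) gives (3) with constant $3$. This settles admissibility in case 1.

For $v=S_n^*\mathbf G^\top z$, (19) gives $|v|_a=\|Yz\|\le\sqrt{3/2}\,\|z\|$. To prove (4), it therefore suffices to represent each $v\in\operatorname{Ran}P$ with $\|z\|\lesssim\|C_a^{-1/2}v\|$.

In case 2, the representation of least norm satisfies
$$\|z\|^2=\langle v,\tilde C^{\dagger}v\rangle\le2\langle v,\tilde C_a^{-1}v\rangle\le4\|C_a^{-1/2}v\|^2.$$

In case 3, apply (9) at the scale $a'=a\wedge(\mu_{4m}/2)\asymp a$, for which the first condition in (6) also holds when $n$ is large. For $h$ in the span of $e_1,\dots,e_{4m}$, we obtain
$$\langle h,\hat Ch\rangle\ge\tfrac12\langle h,(C-a'I)h\rangle\ge\tfrac14\langle h,Ch\rangle\gtrsim\langle h,C_ah\rangle.$$
So $C_a^{-1/2}S_n^*$ has $4m$ singular values bounded below by a constant. Let the columns of $\mathbf U$ be the corresponding right singular vectors. Given the inputs, $\mathbf U^\top\mathbf G^\top$ is a $4m\times m$ matrix with independent $N(0,1/m)$ entries. Its least singular value is at least $1/2$ with probability at least $1-e^{-m/8}$ (Davidson and Szarek, 2001, Theorem II.13). This proves (4).

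Theorem 4 and (5) now give the upper bounds, except for plain Nyström with $s>2$.

**Step 3: plain Nyström with $s>2$.** We approximate $u_j$ by an average over the centers. Chatalic et al. (2022, Lemma 4.1) used this idea for kernel mean embeddings.

Put $\eta=(s-2)\wedge\alpha$, $\nu=a^{1-1/(\alpha\beta)}\ge a$, and $h=C^{-1}u_j$. Then $\|h\|_\eta\lesssim1$. Since $h$ involves only eigenvalues at least $a$,
$$\|h\|_\infty\lesssim a^{(\eta-\alpha)/2},\qquad\|h\|\lesssim a^{(\eta-1)/2}.$$

Split $h$ at the eigenvalue $\nu$. The part below $\nu$ has squared $L^2$ norm $\lesssim\nu^\eta$. The other part has squared supremum norm $\lesssim\nu^{\eta-\alpha}$. Using the two bounds in (7) on the respective parts,
$$\mathbb E\big[h(x)^2|K_x|_a^2\big]\lesssim\nu^\eta a^{-\alpha}+\nu^{\eta-\alpha}a^{-1/\beta}=2\nu^\eta a^{-\alpha}.$$
Also $|h(x)|\,|K_x|_a\lesssim a^{\eta/2-\alpha}$. As $m\ge a^{-\alpha}$, (T2) gives $|(C-\tilde C)h|_a\lesssim\nu^{\eta/2}\ell_\delta$.

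Take $v=P\tilde Ch$, so that $u_j-v=(C-\tilde C)h+\tilde CP^\perp h$. By (19),
$$|\tilde CP^\perp h|_a\le\|Y\|\,\|\tilde C^{1/2}P^\perp h\|\lesssim a^{1/2}\|h\|\lesssim\nu^{\eta/2}.$$
Hence $\Delta\lesssim a\nu^{\eta/2}\ell_\delta=a^{s_\alpha/2}\ell_\delta$, and the first bound in Theorem 4 applies.

**Step 4: necessity.** Apply Theorem 1 with $\delta=1/4$. It forces $m^{-\beta(\bar s-\gamma)}\lesssim\mathcal R_n^2$ for sketches and ALS Nyström, and $m^{-(s_\alpha-\gamma)/\alpha}\lesssim\mathcal R_n^2$ for plain Nyström. Each inequality gives $m\ge cm_*$. $\square$

## Appendix D. Proofs of the Lower Bounds

**The minimax rate for all $\gamma$.** Let $\mu_i\asymp i^{-\beta}$ and let the noise be Gaussian. Take $N=\lceil\lambda_n^{-1/\beta}\rceil$ and consider the functions
$$RN^{-1/2}\phi(\mu_{2N})\sum_{N<i\le2N}\pm e_i\in\Omega_{\phi,R}.$$
Changing one sign changes the law of the sample by Kullback–Leibler divergence $\lesssim n\phi(\lambda_n)^2/N\lesssim1$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator gets $\gtrsim N$ signs wrong in expectation for some choice of signs. As there are only $N$ signs, this also happens with probability bounded below. On that event the squared error is $\gtrsim\mu_N^{-\gamma}\phi(\mu_{2N})^2\asymp\mathcal R_n^2$.

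**Proof of Theorem 1(1).** Let $\mathcal X=\{\pm1\}^{\mathbb N}$ with the uniform measure, and put $t_j=2^{-\beta j}$. For a finite set $F\subset\mathbb N$, give the Walsh function $\chi_F(x)=\prod_{i\in F}x^{(i)}$ the eigenvalue $t_{\max F}$, where $\max\emptyset=0$. The resulting kernel is continuous and has $\mu_i\asymp i^{-\beta}$. It is benign because $|\chi_F|=1$.

Choose the least $j$ with $N=2^j\ge1+2m/\delta$. The first $j$ coordinates divide $\mathcal X$ into $N$ cells. Let $I_j(x)$ be the cell containing $x$, and let $\Pi_j$ denote averaging over cells. Then $\Pi_j$ is the spectral projection of $L$ on $[t_j,\infty)$, and
$$\Pi_jK_x=L(N\mathbf 1_{I_j(x)}).$$
Let $U=L^{-1}\Pi_jV$, which has dimension at most $m$. For $1\le l\le j$ and $f=R\phi(t_l)\chi_{\{l\}}$, it follows that
$$d_\gamma(f,V)\ge R\,t_j^{1-\gamma/2}\,\frac{\phi(t_l)}{t_l}\,d_0(\chi_{\{l\}},U).\tag{21}$$

If $V$ is spanned by $m$ kernel sections, all elements of $U$ vanish outside $m$ fixed cells. Then $d_0(\chi_{\{l\}},U)^2\ge1/2$.

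Suppose instead that $V=V_{\mathbf G}$, with $\mathbf G$ independent of the sample. The cells of the inputs are i.i.d. uniform, so the law of $U$ is invariant under permutations of the cells. The expected orthogonal projection onto $U$ therefore commutes with all such permutations, and it acts as a scalar on the mean-zero functions of the cell. Its trace is at most $m$, so this scalar is at most $m/(N-1)\le\delta/2$. By Markov's inequality, $d_0(\chi_{\{l\}},U)^2\ge1/2$ with probability at least $1-\delta$.

Choose $l$ to maximize $\phi(t_l)/t_l$. By the growth bound on $\phi$ and $t_j\le m^{-\beta}$, this maximum is $\gtrsim m^\beta\phi^*(m^{-\beta})$. Since $t_j\gtrsim(\delta/m)^\beta$, (21) proves the lower bound.

Finally, let $v=\sum_ic_iK_{x_i}$ be a nonzero finite sum over distinct points. For all large $j$ the cells $I_{j-1}(x_i)$ are distinct, and
$$\|(\Pi_j-\Pi_{j-1})v\|_{2-1/\beta}^2=t_j^{1/\beta}2^{j-1}\sum_ic_i^2=\tfrac12\sum_ic_i^2.$$
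The sum over $j$ diverges. $\square$

**Proof of Theorem 1(2).** Let $\mathcal X$ be the disjoint union of the blocks $X_j=\{j\}\times\{\pm1\}^{j+1}$, $j\ge1$. Give $X_j$ mass $p_j\propto2^{-(\alpha\beta-1)j}$, spread evenly, so that each of its points has mass $w_j=2^{-j-1}p_j$. Put
$$t_j=w_j^{1/\alpha}\asymp2^{-\beta j},\qquad\nu_j=p_j^{1/\alpha}\asymp t_j^{1-1/(\alpha\beta)}.$$

Let $\psi_0=1$. For $j\ge1$, let $\psi_j$ be a mean-zero unit vector that vanishes on earlier blocks and is constant on each of $X_j$ and $\bigcup_{i>j}X_i$. Then $\psi_j^2\lesssim1/p_j$. Complete these functions to an orthonormal basis of $L^2$ with the nonconstant Walsh functions $\chi_{j,F}=p_j^{-1/2}\mathbf 1_{X_j}\chi_F$ of each block. Define the kernel by assigning

- the eigenvalue $1$ to $\psi_0$;
- the eigenvalue $\nu_j$ to $\chi_{j,\{1\}}$;
- the eigenvalue $t_j$ to $\psi_j$ and to all other $\chi_{j,F}$.

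The value $t_j$ is assigned $2^{j+1}-1$ times, and the $\nu_j$ decay geometrically. Hence $\mu_i\asymp i^{-\beta}$. On $X_j$,
$$\sum_i\mu_i^\alpha e_i^2\le3+\sum_{i=1}^jw_i\psi_i^2\lesssim1,$$
so the kernel is bounded and Assumption 3 holds.

Choose the least $j$ with $2mw_j\le\delta$, and let $\mathcal Z$ be the set of centers. By Markov's inequality, with probability at least $1-\delta$, the set $\mathcal Z$ contains at most half of the points of $X_j$.

Every $v\in V_{\mathbf G}$ equals $Lh$ for some $h$ supported on $\mathcal Z$. Every function supported on $X_j$ lies in the spectral subspace of $L$ for $[t_j,\infty)$. Let $e$ be an eigenfunction with eigenvalue $\mu$ and constant modulus on $X_j$, and put $f=R\mu^{s/2}e$. Then
$$\|f-v\|_\gamma^2\ge t_j^{2-\gamma}\|\mathbf 1_{X_j}(L^{-1}f-h)\|_\rho^2\ge\tfrac12R^2t_j^{2-\gamma}\mu^{s-2}\|\mathbf 1_{X_j}e\|_\rho^2.$$

Take $e=\chi_{j,\{2\}}$ if $s\le2$, $e=\chi_{j,\{1\}}$ if $2<s\le2+\alpha$, and $e=\psi_0$ otherwise. The factor $\mu^{s-2}\|\mathbf 1_{X_j}e\|_\rho^2$ then equals $t_j^{s-2}$, $\nu_j^{s-2}$ and $\nu_j^\alpha$, respectively. In every case the bound has order $t_j^{s_\alpha-\gamma}$, and $t_j\asymp(\delta/m)^{1/\alpha}$. $\square$

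**Proof of Theorem 2.** Let $\mathcal X=\mathbb N\times\{-1,0,1\}$, and give each of the three points in block $l$ mass $p_l\propto l^{-\alpha\beta}$. Let $\{b_l,b_l'\}_{l\ge1}$ be an orthonormal basis of a Hilbert space, and define the kernel through the features
$$K_{(l,0)}=\theta_lb_l,\qquad K_{(l,\pm1)}=e^{-l}(b_l\pm b_l'),\qquad\theta_l^2=l^{-\beta}/p_l.$$
These features are bounded and span a dense subspace, so we identify the Hilbert space with $\mathcal H$.

The vectors $b_l$ and $b_l'$ are eigenvectors of $C$, with eigenvalues $l^{-\beta}+2p_le^{-2l}$ and $2p_le^{-2l}$. Thus $\mu_i\asymp i^{-\beta}$. The two corresponding $L^2$-normalized eigenfunctions are supported on block $l$ and have squares at most $1/p_l$. This gives Assumption 3.

By symmetry, take $x_1,\dots,x_m$ as the centers, and put $N=\lceil m^{1/(\alpha\beta)}\rceil$. Call $l\in[N,2N]$ *exposed* if both of the following hold:

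- exactly one center falls in block $l$, and it equals $(l,1)$;
- at least one of $x_{m+1},\dots,x_{2m}$ equals $(l,0)$.

Since $mp_l\asymp1$, the expected number of exposed indices is $\gtrsim N$. Resampling one input changes this number by at most $2$, and changes it at all with probability $\lesssim N/m$. By the Efron–Stein inequality, its variance is $\lesssim N$. Hence an exposed index exists with probability $1-O(1/N)$. Let $l$ be the smallest one.

The space $V_{\mathbf G}$ and the operator $\hat C$ both decompose over blocks. In block $l$, the space is spanned by $v=(b_l+b_l')/\sqrt2$. Therefore
$$\langle f^{rp}_{n,\lambda},v\rangle=\frac{n^{-1}\sum_iy_iv(x_i)}{\langle v,\hat Cv\rangle+\lambda}.$$
The denominator is at most $\kappa^2+1$. Given the inputs, the numerator is centered Gaussian with standard deviation at least $\theta_l/(\sqrt2\,n)$. Its modulus therefore exceeds $\theta_l/n^2$ with probability $1-O(1/n)$. On this event, for all $\lambda\in(0,1]$,
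$$\|f^{rp}_{n,\lambda}\|_\gamma^2\ge\tfrac12\langle f^{rp}_{n,\lambda},v\rangle^2(2p_le^{-2l})^{1-\gamma}\ge n^{-O(1)}e^{2(\gamma-1)N}.$$
Since $m\ge n^c$, the right side exceeds $e^{(\gamma-1)N}$ for large $n$. $\square$

## References

Blanchard, G., Mücke, N. (2018). Optimal rates for regularization of statistical inverse learning problems. *Found. Comput. Math.* 18.

Caponnetto, A., De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.

Chatalic, A., Schreuder, N., Rudi, A., Rosasco, L. (2022). Nyström kernel mean embeddings. *ICML*.

Cohen, M. B., Nelson, J., Woodruff, D. P. (2016). Optimal approximate matrix product in terms of stable rank. *ICALP*.

Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Fischer, S., Steinwart, I. (2020). Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* 21.

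Gupta, N., Sivananthan, S. (2025). Revisiting general source condition in learning over a Hilbert space. arXiv:2503.20495.

Heinz, E. (1951). Beiträge zur Störungstheorie der Spektralzerlegung. *Math. Ann.* 123.

Kumar, S., Mohri, M., Talwalkar, A. (2012). Sampling methods for the Nyström method. *J. Mach. Learn. Res.* 13.

Lin, J., Cevher, V. (2020). Convergences of regularized algorithms and stochastic gradient methods with random projections. *J. Mach. Learn. Res.* 21.

Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.

Myleiko, G. L., Pereverzyev Jr., S., Solodky, S. G. (2019). Regularized Nyström subsampling in regression and ranking problems under general smoothness assumptions. *Anal. Appl.* 17.

Narcowich, F. J., Ward, J. D., Wendland, H. (2006). Sobolev error estimates and a Bernstein inequality for scattered data interpolation via radial basis functions. *Constr. Approx.* 24.

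Rudi, A., Camoriano, R., Rosasco, L. (2015). Less is more: Nyström computational regularization. *NeurIPS*.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, C., Wang, Y. (2026). Random projections for spectral algorithms: Optimal rates in Sobolev norms. arXiv:2610.30948.

Wenzel, T. (2026). Sharp inverse statements for kernel approximation: Superconvergence and saturation. arXiv:2601.01808.

Yang, Y., Pilanci, M., Wainwright, M. J. (2017). Randomized sketches for kernels: Fast and optimal nonparametric regression. *Ann. Statist.* 45.
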